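# Boundary Control of a Bending and Twisting Wing by a Single Root Torque

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krener stabilizes a uniform undamped beam that bends and twists by using two actuators at its hinged root, a bending moment and a torque. We ask whether one is enough when the centers of gravity lie off the elastic axis. For the torque we determine exactly which states can be reached with square integrable controls. If the control time exceeds the round trip time of a torsion wave, they form an explicit subspace of finite codimension in a Sobolev space that has one more derivative of bending than the energy space. Otherwise the codimension is infinite. Outside an unbounded, locally finite set of critical spans, the only mode that the torque misses is rigid flapping about the hinge. On the reachable states a single input Linear Quadratic Regulator (LQR) attains any exponential decay rate. In contrast, the bending moment misses an oscillatory mode for a dense set of spans. Aerodynamic forces are not included.

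## I. Introduction

A slender wing bends and twists. Unless its centers of gravity lie on its elastic axis, inertia couples the two motions. Krener [1], [2] takes the classical linear model of this coupling from [3], places a bending moment and a torque at the root, and designs an LQR and a Kalman filter. Each actuator has its own motion to control, so the coupling appears there as a complication. But the coupling also carries energy from one motion to the other. Can one actuator do the work of both, and does it matter which one we keep?

There is reason to doubt that either will do. The bending frequencies grow quadratically and the torsion frequencies linearly, so the two families can come arbitrarily close together. With one input we would expect an answer that is sensitive to the arithmetic of the parameters.

For the bending moment the answer is indeed that sensitive. There is a dense set of spans at which it misses an oscillatory mode. For the torque it is not. A torsion wave excites a high bending mode through the slopes of that mode at the two ends of the beam. Asymptotically the slope at the free tip is $\sqrt2$ times the slope at the root in magnitude, so the two contributions cannot cancel, whatever their phases.

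We use this to find the exact reachable set of the torque, for every span and every nonzero coupling. The threshold time is $2L\sqrt{I_y/GJ}$. It does not depend on the coupling, and at the threshold itself control fails. Finitely many oscillatory modes may still be missed, but only at isolated spans. The span in the numerical example of [1] is not one of them.

The controllability and stabilization results that we know for this model use more inputs or added damping. Shubov [4] proves controllability with boundary damping and distributed forcing terms. Lhachemi, Saussié and Zhu [5] stabilize a wing with Kelvin–Voigt damping by a tip force and a tip torque. Sakawa and Luo [6] control bending and torsion with one motor, but their coupling comes from a body at the tip.

That an indirectly controlled component is reached in a smoother space is familiar from coupled wave equations [7], [8]. Lhachemi, Prieur and Trélat [9] describe the controllable space of a wave–heat cascade by weights that in general do not define a Sobolev space. Our system is not a cascade, but we show that it is a compact perturbation of one. We then use the compactness and uniqueness method of [10], see also [11]. The critical spans are analogous to the critical lengths that Rosier [12] found for the Korteweg–de Vries equation.

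We first set up the model and find the reachable set. Then we locate the modes that each actuator misses. We finish with the single input LQR and the example.

## II. Dynamical System

Let $w(y,t)$ be the vertical deflection and $\theta(y,t)$ the twist, for $0\le y\le L$. The model of [1] is

$$\mu w_{tt}-S_y\theta_{tt}=-EI\,w_{yyyy},\qquad I_y\theta_{tt}-S_yw_{tt}=GJ\,\theta_{yy}.$$

Here $\mu$, $S_y$ and $I_y$ are the mass, static moment and moment of inertia per unit span, and $EI$ and $GJ$ are the rigidities. All are constant, and throughout we assume $0<S_y^2<\mu I_y$.

Measure length in units of $\ell=\sqrt{EI\,I_y/(GJ\,\mu)}$ and time in units of $\ell\sqrt{I_y/GJ}$. After rescaling $w$, $\theta$ and the controls, the equations are

$$w_{tt}-s\theta_{tt}+w_{yyyy}=0,\qquad \theta_{tt}-sw_{tt}-\theta_{yy}=0, \tag{1}$$

where $s=|S_y|/\sqrt{\mu I_y}\in(0,1)$. We put $r=\sqrt{1-s^2}$. The boundary conditions are

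$$\begin{aligned}&w(0,t)=0,\qquad w_{yy}(0,t)=u_1(t),\qquad \theta_y(0,t)=u_2(t),\\ &w_{yy}(L,t)=w_{yyy}(L,t)=\theta_y(L,t)=0.\end{aligned} \tag{2}$$

So $u_1$ is the bending moment and $u_2$ is the torque. The state is $z=(w,w_t,\theta,\theta_t)$.

Give $L^2(0,L)^2$ the inner product $(\cdot,\cdot)_M$ defined by the mass matrix $M=\begin{bmatrix}1&-s\\-s&1\end{bmatrix}$. The operator $\mathcal A=M^{-1}\mathrm{diag}(\partial_y^4,-\partial_y^2)$ with the homogeneous conditions (2) is self-adjoint and nonnegative, and it has compact resolvent. If $e=(w_e,\theta_e)$ is an eigenvector with eigenvalue $\omega^2$, then $q_e=((w,\theta),e)_M$ satisfies

$$\ddot q_e+\omega^2q_e=-w_e'(0)\,u_1-\theta_e(0)\,u_2. \tag{3}$$

These equations define the solution for controls in $L^2(0,T)$.

The kernel of $\mathcal A$ is spanned by the rigid twist $(0,1)$ and the rigid flap $(y,0)$. The flap is not listed in [1], but it satisfies the boundary conditions, and by (3) the torque has no effect on it.

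From now on a *mode* is an eigenvector with $\omega>0$. A mode is *hidden from the torque* if $\theta_e(0)=0$ and *hidden from the moment* if $w_e'(0)=0$. A span $L$ is *critical* for an actuator if some mode is hidden from it.

The energy space asks for $z\in H^2\times L^2\times H^1\times L^2$. We shall need the smaller space

$$\mathcal X=\{z\in H^3\times H^1\times H^1\times L^2:\ z_1(0)=z_1''(0)=z_1''(L)=z_2(0)=0\}.$$

Let $\mathcal Y$ be the closed subspace of $\mathcal X$ on which $q_e=\dot q_e=0$ for every eigenvector $e$ with $\theta_e(0)=0$. If $L$ is not critical for the torque, only the flap contributes, and

$$\mathcal Y=\Big\{z\in\mathcal X:\ \int_0^Ly\,(z_1-sz_3)\,dy=\int_0^Ly\,(z_2-sz_4)\,dy=0\Big\}. \tag{4}$$

Finite combinations of eigenvectors are dense in $D(\mathcal A)\times D(\mathcal A^{1/2})$, and therefore in $\mathcal X$.

## III. Fourier Analysis

In this section and the next, $u_1=0$ and $u=u_2$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(0,L)$. The function $\phi=\theta-sw$ solves the wave equation

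$$\phi_{tt}-\phi_{yy}=sw_{yy},\qquad \phi_y(0,t)=u-sw_y(0,t),\qquad \phi_y(L,t)=-sw_y(L,t). \tag{5}$$

Add $s$ times the second equation of (1) to the first, and test with $v\in V=\{v\in H^2:v(0)=0\}$. This gives

$$r^2\langle w_{tt},v\rangle+\langle w_{yy},v''\rangle+s^2\langle w_y,v'\rangle=-s\langle\phi_y,v'\rangle. \tag{6}$$

Let $\mathcal B$ be the positive operator with quadratic form $r^{-2}\int(v''^2+s^2v'^2)\,dy$ on $V$. Let $\Omega_n^2$ be its eigenvalues and $\Phi_n$ its orthonormal eigenfunctions. They satisfy $\Phi''''-s^2\Phi''=r^2\Omega^2\Phi$ and

$$\Phi(0)=\Phi''(0)=\Phi''(L)=\Phi'''(L)-s^2\Phi'(L)=0.$$

With $\tilde\kappa^2=\kappa^2+s^2$ and $r\Omega=\kappa\tilde\kappa$, the eigenfunctions are the multiples of

$$\sin\kappa y+\frac{\kappa^2\sin\kappa L}{\tilde\kappa^2\sinh\tilde\kappa L}\sinh\tilde\kappa y,\qquad\text{where}\quad \tan\kappa L=(\tilde\kappa/\kappa)^3\tanh\tilde\kappa L .$$

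The right side of the last equation tends to $1$ and its derivative tends to $0$. So the large roots $\kappa_nL$ occur once in each period and approach $\pi/4$ modulo $\pi$. It follows that $\Omega_n\asymp n^2$, that $\Omega_{n+1}-\Omega_n\to\infty$, and that

$$\sup|\Phi_n^{(k)}|=O(n^k),\qquad |\Phi_n'(0)|\sim\sqrt{2/L}\,\kappa_n,\qquad |\Phi_n'(L)|\sim\sqrt2\,|\Phi_n'(0)|. \tag{7}$$

By interpolation [13],

$$D(\mathcal B^{1/4})=\{v\in H^1:v(0)=0\},\qquad D(\mathcal B^{3/4})=\{v\in H^3:v(0)=v''(0)=v''(L)=0\}.$$

Put $w_n=\langle w,\Phi_n\rangle$ and $\zeta_n=\Omega_n^{1/2}(\dot w_n+i\Omega_nw_n)$. Then $z\mapsto(\phi,\phi_t,(\zeta_n))$ is a real linear isomorphism of $\mathcal X$ onto $H^1\times L^2\times\ell^2$, where $\ell^2$ is complex. For $f\in L^2$ the functional $v\mapsto\langle f,v'\rangle$ is bounded on $D(\mathcal B^{1/4})$, so

$$\sum_n\Omega_n^{-1}\langle f,\Phi_n'\rangle^2\le C\|f\|^2. \tag{8}$$

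We use two classical facts. The first is Ingham's theorem [14]: real frequencies with gaps at least $\Gamma>2\pi/T_0$ give a Riesz sequence of exponentials in $L^2(0,T_0)$. So for each $T_0>0$ the functions $e^{\pm i\Omega_nt}$, $n\ge n_0$, form a Riesz sequence there if $n_0$ is large.

The second follows by integrating along characteristics. If $\psi_{tt}-\psi_{yy}=f$, then

$$\begin{aligned}&\sup_{t\le T}\|(\psi,\psi_t)\|_{H^1\times L^2}+\sum_{y=0,L}\|\psi_t(y,\cdot)\|_{L^2(0,T)}\\ &\qquad\le C\Big(\|(\psi,\psi_t)|_{t=0}\|_{H^1\times L^2}+\|f\|_{L^2}+\sum_{y=0,L}\|\psi_y(y,\cdot)\|_{L^2(0,T)}\Big).\end{aligned} \tag{9}$$

Finally we define

$$F_n[f]=\int_0^Te^{-i\Omega_nt}f(t)\,dt,\qquad f_n(t)=\langle\phi_y,\Phi_n'\rangle,\qquad d_n(t)=\big[\phi_t\Phi_n'\big]_{y=0}^{y=L}.$$

**Theorem 1:** Let $z(0)\in\mathcal X$ and $u\in L^2(0,T)$, and put $N=\|z(0)\|_{\mathcal X}+\|u\|_{L^2}$. Then $z\in C([0,T];\mathcal X)$ and $\sup_t\|z(t)\|_{\mathcal X}\le CN$. Moreover

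$$e^{-i\Omega_nT}\zeta_n(T)=\zeta_n(0)-\frac{is}{r^2}\,\Omega_n^{-1/2}\Big(\big[e^{-i\Omega_nt}f_n\big]_0^T-F_n[d_n]\Big)+O(N/n). \tag{10}$$

The constants depend only on $s$, $L$ and an upper bound for $T$.

**Proof:** By density we may assume that $z(0)$ is a finite combination of eigenvectors and that $u\in C_c^\infty(0,T)$. Then the solution is smooth.

The energy has derivative $-u\,\theta_t(0,t)=-u\,\phi_t(0,t)$. By (5) and (9), the $L^2(0,T)$ norms of $\phi_t(0,\cdot)$ and $\phi_t(L,\cdot)$ are at most $C(N+\sup_t\|w\|_{H^2})$. Young's inequality now shows that these two norms are $O(N)$, and so is the norm of $z(t)$ in the energy space.

By (6), $\dot\zeta_n=i\Omega_n\zeta_n-sr^{-2}\Omega_n^{1/2}f_n$. Hence

$$e^{-i\Omega_nT}\zeta_n(T)=\zeta_n(0)-sr^{-2}\Omega_n^{1/2}F_n[f_n].$$

We apply three times the identity

$$F_n[f]=i\Omega_n^{-1}\Big(\big[e^{-i\Omega_nt}f\big]_0^T-F_n[\dot f]\Big). \tag{11}$$

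Let $A_n=\langle\phi_t,\Phi_n''\rangle$ and $B_n=\langle\phi_y,\Phi_n'''\rangle$. These are $O(n^2N)$ and $O(n^3N)$ uniformly in $t$. Integration by parts in $y$ and (5) give

$$\begin{aligned}\dot f_n&=d_n-A_n,\\ \dot A_n&=-B_n+[\phi_y\Phi_n'']_0^L+s\langle w_{yy},\Phi_n''\rangle,\\ \dot B_n&=[\phi_t\Phi_n''']_0^L-\langle\phi_t,\Phi_n''''\rangle.\end{aligned}$$

In $L^2(0,T)$ we have $\dot B_n=O(n^4N)$, so (11) gives $F_n[B_n]=O(n^2N)$. Then $F_n[\dot A_n]=O(n^2N)$, so (11) gives $F_n[A_n]=O(N)$. Applying (11) to $f_n$ proves (10).

Every term on the right of (10) has $\ell^2$ norm $O(N)$. For the term with $f_n$ this is (8). For the term with $d_n$ it follows from (7), Ingham's theorem and the bounds on $\phi_t$ at the ends. The same holds at every earlier time. **QED**

In particular the free motion defines a strongly continuous semigroup $U(t)$ on $\mathcal X$.

## IV. The Reachable Set of the Torque

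Let $\mathcal R_T\subset\mathcal X$ be the set of states $z(T)$ reached from $z(0)=0$ with $u_1=0$ and $u_2\in L^2(0,T)$.

**Theorem 2:** Let $0<s<1$ and $L>0$. If $T>2L$, then $\mathcal R_T=\mathcal Y$, and this space has finite codimension in $\mathcal X$. If $T\le2L$, then $\mathcal R_T$ is closed and has infinite codimension in $\mathcal X$.

**Proof:** *Reduction to a cascade.* Describe the final state by $(\phi,\phi_t)(T)$ and the numbers

$$\tilde\zeta_n=e^{-i\Omega_nT}\Big(\frac{r^2}{is}\zeta_n(T)+\Omega_n^{-1/2}f_n(T)\Big).$$

By (8) this is a bounded triangular change of coordinates on $H^1\times L^2\times\ell^2$, with bounded inverse. Let $\Lambda$ send $u$ to these coordinates. By (10),

$$\tilde\zeta_n=\Omega_n^{-1/2}F_n[d_n]+O(\|u\|/n).$$

The error term is a Hilbert–Schmidt operator of $u$.

Let $\phi^0$ solve (5) with $w$ replaced by zero and with zero initial data. Define $d_n^0$ from $\phi^0$, and put

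$$\Lambda^0u=\big(\phi^0(T),\ \phi^0_t(T),\ (\Omega_n^{-1/2}F_n[d_n^0])\big).$$

By Theorem 1, the map $u\mapsto w$ is bounded into $C([0,T];H^3)\cap C^1([0,T];H^1)$. So it is compact into $C([0,T];H^2)$. Apply (9) to $\phi-\phi^0$. Together with (7) and Ingham's theorem, this shows that $\Lambda-\Lambda^0$ is compact.

We can compute $\Lambda^0$. Define $\chi$ by $\chi(t)=0$ for $t<0$ and $u(t)=\chi(t-2L)-\chi(t)$. The correspondence between $u$ and $\chi$ is an isomorphism of $L^2(0,T)$, and

$$\phi^0_t=\chi(t+y-2L)+\chi(t-y),\qquad \phi^0_y=\chi(t+y-2L)-\chi(t-y). \tag{12}$$

*Short times.* If $T\le2L$, then (12) gives $\|\phi_t^0(T)\|^2+\|\phi_y^0(T)\|^2=2\|u\|^2$. So $\Lambda$ and its component $u\mapsto(\phi,\phi_t)(T)$ are both compact perturbations of operators that are bounded below. Each has closed range and a finite dimensional kernel. The range of $\Lambda$ therefore meets $\{0\}\times\{0\}\times\ell^2$ in a finite dimensional space, so it has infinite codimension.

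*Long times.* Let $T>2L$. By (12), the values of $\chi$ on $(T-2L,T)$ can be chosen to give any $\phi_y^0(T)$ and $\phi_t^0(T)$ in $L^2$. A function $\chi$ supported in $[0,T-2L]$ changes neither of these, and for such a function

$$\Omega_n^{-1/2}F_n[d_n^0]=2e^{-i\Omega_nL}\;\frac{\Phi_n'(L)-\Phi_n'(0)\cos\Omega_nL}{\Omega_n^{1/2}}\int_0^{T-2L}e^{-i\Omega_nt}\chi(t)\,dt. \tag{13}$$

By (7) and $\sqrt2>1$, the modulus of the fraction is bounded above and away from zero for large $n$. By Ingham's theorem, a real $\chi$ can give the integrals any square summable values for $n\ge n_0$.

So the range of $\Lambda^0$ has finite codimension. Such a range is closed, and the property survives compact perturbation [15, Theorem IV.5.26]. Thus $\mathcal R_T$ is closed and has finite codimension for every $T>2L$.

*Identification of the range.* Delaying a control shows that $\mathcal R_T$ increases with $T$. Since the codimension is an integer, there are times $2L<T_1<T_2<T$ with $\mathcal R_{T_1}=\mathcal R_{T_2}$. Call this space $\mathcal R$. We have $U(t)\mathcal R\subset\mathcal R_{T_1+t}=\mathcal R$ for $0\le t\le T_2-T_1$, so $U(t)\mathcal R\subset\mathcal R$ for all $t\ge0$. Hence $U(t)$ induces a semigroup on the finite dimensional space $\mathcal X/\mathcal R$.

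Take an orthonormal basis of eigenvectors $e$. The states whose displacement and velocity are multiples of $e$ form an invariant plane, on which the generator has eigenvalues $\pm i\omega$. This plane lies in $\mathcal R$ unless $i\omega$ is an eigenvalue of the generator on the quotient. So all but finitely many of the planes lie in $\mathcal R$.

The planes span a dense subspace of $\mathcal X$. Therefore a continuous functional that vanishes on $\mathcal R$ is a finite sum $\sum_\omega(q_{e_\omega}+\dot q_{\tilde e_\omega})$, where $e_\omega$ and $\tilde e_\omega$ belong to the eigenspace of $\omega^2$. By (3), its value on $z(T_1)$ is

$$-\int_0^{T_1}u(T_1-t)\sum_\omega\Big(\theta_{e_\omega}(0)\frac{\sin\omega t}{\omega}+\theta_{\tilde e_\omega}(0)\cos\omega t\Big)dt,$$

where the quotient means $t$ if $\omega=0$. This vanishes for all $u$, so every $\theta_{e_\omega}(0)$ and $\theta_{\tilde e_\omega}(0)$ is zero. The functional then vanishes on $\mathcal Y$, which proves $\mathcal Y\subset\mathcal R\subset\mathcal R_T$. The inclusion $\mathcal R_T\subset\mathcal Y$ follows from (3) and Theorem 1. **QED**

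Since $\mathcal Y$ is invariant, the torque steers any state of $\mathcal Y$ to any other in any time $T>2L$. By time reversal, no state outside $\mathcal Y$ can be steered to zero by the torque in any finite time. So the extra derivative of bending is both necessary and sufficient.

Theorems 1 and 2 also hold for a root that is clamped in bending, $w(0,t)=w_y(0,t)=0$. One adds $v'(0)=0$ to the definition of $V$ and replaces $z_1''(0)=0$ by $z_1'(0)=0$ in $\mathcal X$. The slopes in (7) become $\Phi_n'(0)=0$ and $|\Phi_n'(L)|\sim2\kappa_n/\sqrt L$, and the proofs are unchanged. In that case there is no flap. The remaining sections concern the hinged root (2).

## V. Hidden Modes

A mode $(w,\theta)$ of frequency $\omega$ satisfies $s\omega^2w=\theta''+\omega^2\theta$ and $p(\partial_y^2)\theta=0$, where

$$p(x)=(x^2-\omega^2)(x+\omega^2)+s^2\omega^4.$$

We have $p(0)<0$ and $p(\pm\omega)=p(-\omega^2)>0$. So the roots are $x_1=a^2$, $x_2=-b^2$ and $x_3=-c^2$, with $a^2,b^2<\omega$ and $c^2>\max(\omega,\omega^2)$. Their sum is $-\omega^2$, so $a^2-b^2=c^2-\omega^2>0$. Thus $0<b<a<c$.

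The equations $p(-c^2)=0$ and $p(-b^2)=0$ read

$$a^2-b^2=\frac{s^2\omega^4}{c^4-\omega^2},\qquad \Big(1-\frac{b^4}{\omega^2}\Big)\Big(1-\frac{b^2}{\omega^2}\Big)=s^2. \tag{14}$$

The product of the roots is $r^2\omega^4$. As $\omega\to\infty$ we have $a^2\sim b^2\sim r\omega$ and $c\sim\omega$. As $\omega\to0$ we have $a^2\sim c^2\sim\omega$ and $b\sim r\omega$.

Write $\theta=\sum_jg_j/p'(x_j)$ with $g_j''=x_jg_j$. Put $h_j=1/(x_j+\omega^2)$ and $m_j=x_j/(h_jp'(x_j))$. Explicitly,

$$h_1=\frac1{b^2+c^2},\qquad h_2=\frac1{c^2-a^2},\qquad h_3=-\frac1{a^2-b^2},$$

$$m_1=\frac{a^2(b^2+c^2)}{(a^2+b^2)(a^2+c^2)},\quad m_2=\frac{b^2(c^2-a^2)}{(a^2+b^2)(c^2-b^2)},\quad m_3=\frac{c^2(a^2-b^2)}{(a^2+c^2)(c^2-b^2)}.$$

We have $\sum1/p'(x_j)=\sum x_j/p'(x_j)=0$. In particular $\sum m_jh_j=0$.

These identities and $p(x_j)=0$ turn the six boundary conditions into

$$g_j(0)=\rho h_j,\qquad g_j'(L)=\tau x_j,\qquad \sum_j\frac{g_j'(0)}{p'(x_j)}=0,\qquad \sum_jm_jg_j(L)=0, \tag{15}$$

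for some numbers $\rho$ and $\tau$. The four parts express, in order, $w(0)=w''(0)=0$, $\theta'(L)=w'''(L)=0$, $\theta'(0)=0$ and $w''(L)=0$.

By partial fractions, $\theta(0)=-\rho/p(-\omega^2)$. So a mode is hidden from the torque exactly when $\rho=0$. It is hidden from the moment exactly when the three numbers $g_j'(0)$ have a common value $\sigma$.

Suppose that $\rho=0$. Then $g_1,g_2,g_3$ are multiples of $\sinh ay$, $\sin by$ and $\sin cy$. Define

$$\alpha=\frac{a^2(c^2-b^2)}{b^2(a^2+c^2)},\qquad \beta=\frac{a^3(c^4-b^4)}{b^3(c^4-a^4)},\qquad \gamma=\frac{c\,(a^2-b^2)}{b\,(c^2-a^2)}.$$

Then $\beta>\alpha>0$, and $\gamma-1$ has the sign of $a^2-bc$.

If $\tau=0$, then $g_1=0$. The third part of (15) makes $g_2$ and $g_3$ both nonzero, so $\cos bL=\cos cL=0$. The fourth part then forces $\gamma=1$.

If $\tau\ne0$, then $\cos bL$ and $\cos cL$ are nonzero, and the last two parts of (15) become

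$$\alpha\operatorname{sech}aL+\sec bL=(1+\alpha)\sec cL, \tag{16}$$

$$\beta\tanh aL-\tan bL=\gamma(1+\alpha)\tan cL. \tag{17}$$

Conversely, every solution of (16) and (17) gives a mode hidden from the torque.

**Theorem 3:** No mode is hidden from both actuators. If a mode is hidden from the torque and has $b\ge1$ and $bL\ge\pi/2$, then $b<3$ and $bL>\pi$. Consequently every mode hidden from the torque satisfies

$$r\omega<K\sqrt{1+K^2},\qquad K=\max\Big(3,\frac{\pi}{2L}\Big), \tag{18}$$

and all frequencies above this bound are simple.

**Proof:** If a mode is hidden from both actuators, then $\sigma\cosh aL=\tau a^2$ and $\sigma\cos cL=-\tau c^2$. Since $a<c$, this forces $\sigma=0$, and the mode vanishes.

Now let a mode be hidden from the torque, with $b\ge1$. Then $a^2<\omega<c\le bc$. So $\gamma<1$, and (16) and (17) hold.

Suppose that $\pi/2\le bL\le\pi$. Put $t_a=\tanh aL$ and $t_b=-\tan bL\ge0$. By (17), $(1+\alpha)|\tan cL|\ge t_b+\alpha t_a$. The Cauchy–Schwarz inequality gives

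$$(1+\alpha)|\sec cL|\ge\frac{(1+\alpha)+t_b(t_b+\alpha t_a)}{\sqrt{1+t_b^2}}\ge|\sec bL|+\alpha t_a.$$

But $aL>\pi/2$ implies $t_a>\operatorname{sech}aL$, which contradicts (16).

Suppose next that $bL>\pi$ and $b\ge3$. Then $\omega>9$, $c>9$ and $c^2>9a^2$. By (14), $a^2-b^2<81/80$. Hence

$$\alpha>\frac{c^2-a^2}{c^2+a^2}>0.8,\qquad \beta<\Big(\frac{89}{80}\Big)^{3/2}\frac{81}{80}<1.19,\qquad \gamma<\frac{81}{80\cdot24}<0.05,$$

and $\operatorname{sech}aL<0.09$. By (17),

$$|\sec bL|\le\sqrt{1+\beta^2}+\gamma(1+\alpha)|\tan cL|.$$

Inserting this in (16) gives $0.95(1+\alpha)\le0.09\alpha+1.56$. So $\alpha<0.71$, a contradiction.

Thus $b<K$ for every mode hidden from the torque. The second equation of (14) implies $r^2\omega^2\le b^2+b^4$, which gives (18). Finally, an eigenspace of dimension two or more always contains a nonzero vector with $\theta(0)=0$. **QED**

## VI. Critical Spans

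We need to know how the modes depend on $L$. Rescale $[0,L]$ to $[0,1]$. Then $\mathcal A$ becomes $M^{-1}\mathrm{diag}(L^{-4}\partial_y^4,-L^{-2}\partial_y^2)$ on a fixed domain, with a fixed kernel.

By Rellich's theorem [15, Theorem VII.3.9], such a family has a complete orthonormal system of eigenvectors that, together with their eigenvalues, are analytic in $L\in(0,\infty)$. Applying the resolvent shows that they are analytic with values in $H^4\times H^2$. Along each branch, differentiation of the Rayleigh quotient gives

$$-4\omega^2\le L\frac{d\omega^2}{dL}\le-2\omega^2.$$

So $\omega L$ is nonincreasing and $\omega L^2$ is nondecreasing.

We shall also use the phases $\xi=bL$ and $\eta=cL$ as coordinates. The ratio $c/b$ is an algebraic function of $\omega$ that tends to infinity at both ends of $(0,\infty)$. It is therefore strictly monotone near each end. When $\eta/\xi$ is large, the phases determine a *low frequency* pair $(\omega,L)$ and a *high frequency* pair $(\omega,L)$. Both are continuous in $(\xi,\eta)$. As $\eta/\xi\to\infty$, the first has $\omega\to0$ and the second has $\omega\to\infty$.

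**Theorem 4:** For each $s\in(0,1)$, every compact subinterval of $(0,\infty)$ contains only finitely many spans that are critical for the torque. There are arbitrarily large critical spans.

**Proof:** Suppose that critical spans accumulate at some $L_0\in(0,\infty)$. By (18) the hidden frequencies are bounded. By the monotonicity above they lie on finitely many branches, so one branch $\omega(L)$ occurs infinitely often.

Either its analytic eigenvector has $\theta(0)=0$ at infinitely many of these spans, or it meets one fixed other branch at infinitely many of them. By analyticity the same is then true for all $L$. In both cases $\omega(L)$ carries a mode hidden from the torque for every $L>0$.

Let $L\to\infty$ along this branch. Then $\omega\to0$, while $\omega L^2$ stays bounded away from zero. So $\alpha,\gamma\to\infty$ and $\liminf aL>0$. Since $\gamma\ne1$, equation (16) holds and $\cos cL\ne0$ for all large $L$. By continuity $cL$ stays bounded, and hence $bL\to0$. But (16) implies

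$$\alpha\,(1-\operatorname{sech}aL)\le|\sec bL|-1.$$

The left side tends to infinity and the right side tends to zero. This proves the first assertion.

For the second, take the low frequency pair on the rectangle

$$2\pi\le\xi\le2\pi+\pi/2,\qquad 2\pi k\le\eta\le2\pi k+\pi/3.$$

As the integer $k$ tends to infinity, we have uniformly $\omega\to0$, $L\to\infty$, $aL\to\infty$, $\gamma\to\infty$ and $\beta/(\gamma(1+\alpha))\to1$. The number $D=(1+\alpha)\sec\eta-\alpha\operatorname{sech}aL$ lies in $[1,2(1+\alpha)]$. So for large $k$ the continuous map

$$(\xi,\eta)\mapsto\Big(2\pi+\arccos\frac1D,\ \ 2\pi k+\arctan\frac{\beta\tanh aL-\sqrt{D^2-1}}{\gamma(1+\alpha)}\Big)$$

sends the rectangle into itself. Brouwer's theorem gives a fixed point, and a fixed point solves (16) and (17). **QED**

The bending moment has no frequency bound like (18).

**Theorem 5:** For each $s\in(0,1)$ and each $\omega_0$, there is a dense set of spans in $(0,\infty)$ at which a mode of frequency greater than $\omega_0$ is hidden from the moment. Moreover, for a residual set of spans there is a state with the following properties. It has no rigid component, its displacement lies in the domain of every power of $\mathcal A$, and its velocity is zero. It cannot be steered to zero in any time $T$ with $u_2=0$ and $u_1\in L^2(0,T)$.

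**Proof:** Fix $L_0>0$ and choose integers $j,k\to\infty$ with $2\pi j^2/(rk)\to L_0$. Take the high frequency pair on the square

$$|\xi-2\pi j|\le\pi,\qquad |\eta-2\pi k|\le\pi.$$

Uniformly on this square, $\omega\to\infty$ and $L=(c/b^2)\,\xi^2/\eta\to L_0$.

We solve (15) with $\rho=1$. For $0\le\lambda\le1$ put $\tau=\lambda h_1a^{-1}\tanh(aL/2)$. Determine $g_1$ from $g_1(0)=h_1$ and $g_1'(L)=\tau a^2$, and put $\sigma=g_1'(0)$. Determine $g_2$ and $g_3$ from their values $h_2$ and $h_3$ at $y=0$ and their common slope $\sigma$ there. The first and third parts of (15) now hold.

Define

$$G_2=\sqrt{h_2^2+\sigma^2/b^2-\tau^2b^2},\qquad G_3=\sqrt{h_3^2+\sigma^2/c^2-\tau^2c^2}.$$

These are positive, because $\tau b<h_1<h_2$ and $\tau c<1/(ac)<|h_3|$. The functions $g_2$ and $g_3$ are sinusoids. They satisfy

$$(g_2,g_2')(L)=(G_2,-\tau b^2),\qquad (g_3,g_3')(L)=(-G_3,-\tau c^2),$$

provided that

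$$\begin{aligned}\xi-2\pi j&=\arctan\frac{\sigma}{bh_2}+\arctan\frac{\tau b}{G_2},\\ \eta-2\pi k&=\arctan\frac{\sigma}{ch_3}-\arctan\frac{\tau c}{G_3}.\end{aligned} \tag{19}$$

The remaining part of (15) is then

$$\Delta:=m_1g_1(L)+m_2G_2-m_3G_3=0.$$

At $\lambda=1$ the function $g_1$ is symmetric about $L/2$, so $g_1(L)=h_1$ and $\sigma=-\tau a^2$. Since $b<a<c$, we get $G_2>h_2$ and $G_3<|h_3|$. Hence $\Delta>\sum m_jh_j=0$.

At $\lambda=0$ we have $g_1(L)=h_1\operatorname{sech}aL$, $|\sigma|\le ah_1$ and $m_3G_3\ge m_1h_1+m_2h_2$. As $\omega\to\infty$, we have $m_1,m_2\to1/2$, while $h_2/h_1$ and $a/b$ tend to $1$. So

$$\Delta/h_1\le\sqrt2/2-1+o(1)<0.$$

The right sides of (19) lie in $(-\pi,\pi)$. Thus each of our three equations changes sign between one pair of opposite faces of the box in $(\lambda,\xi,\eta)$. By the Poincaré–Miranda theorem they have a common solution. It gives a mode hidden from the moment, with $\omega$ as large as we please and $L$ as close to $L_0$ as we please.

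Now let $\mathcal O_n$ be the set of spans that have a simple frequency $\omega>n$ whose normalized mode satisfies $|w_e'(0)|<e^{-2\omega}$. This set is open. It is dense by the above and Theorem 3. So $\bigcap_n\mathcal O_n$ is residual.

For a span in this intersection, choose such modes $v_n$ with frequencies $\omega_{n+1}>\omega_n+1$. Start from the displacement $\sum_ne^{-\omega_n}v_n$ with zero velocity. By (3), a control that reaches zero at time $T$ must satisfy

$$\omega_ne^{-\omega_n}\le e^{-2\omega_n}\sqrt T\,\|u_1\|_{L^2}$$

for all $n$. This is impossible. **QED**

## VII. LQR with One Actuator

The closed loop eigenvalues of the regulator in [1] approach the imaginary axis. Theorem 2 identifies a state weight for which this does not happen, even with the bending actuator removed. The weight is not a continuous kernel as in [1], but is equivalent to the square of the norm of $\mathcal X$. The passage from controllability to LQR is standard, see [16], and we include it for completeness.

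Let $Q$ be a continuous and coercive quadratic form on $\mathcal Y$, let $R>0$, and let $\delta\ge0$. With $u_1=0$ we minimize

$$\int_0^\infty e^{2\delta t}\big(Q(z(t))+Ru_2(t)^2\big)\,dt. \tag{20}$$

**Theorem 6:** For every $z(0)\in\mathcal Y$ the criterion (20) has a unique minimizer. The optimal trajectories form a strongly continuous semigroup on $\mathcal Y$, and there are $C,\epsilon>0$ such that

$$\|z(t)\|_{\mathcal X}\le Ce^{-(\delta+\epsilon)t}\|z(0)\|_{\mathcal X}.$$

**Proof:** By Theorems 1 and 2 and the open mapping theorem, we can reach zero at a cost of at most $C\|z(0)\|_{\mathcal X}^2$. The criterion is strictly convex, coercive and lower semicontinuous. So it has a unique minimizer, which is linear in $z(0)$. The principle of optimality gives the semigroup property, and Theorem 1 gives continuity.

Let $\mathcal J(t)$ be the part of the optimal integral (20) that comes from $[t,\infty)$. Apply Theorem 1 from each starting time in $[t-1,t]$ and average. For $t\ge1$ this gives

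$$\mathcal J(t)\le Ce^{2\delta t}\|z(t)\|_{\mathcal X}^2\le C'\big(\mathcal J(t-1)-\mathcal J(t)\big).$$

So $\mathcal J$ decays exponentially, and the middle term does too. **QED**

## VIII. Example

The example of [1] sets all constants to $1$ except $S_y=1/2$. In our notation $s=1/2$ and $L=1$. We show that this span is not critical for the torque.

By Young's inequality,

$$\|(w,\theta)\|_M^2\le13.5\,\|w\|^2+1.02\,\|\theta\|^2.$$

If $w\in V$ and $\int yw\,dy=\int\theta\,dy=0$, then $\|w''\|^2\ge3.9^4\|w\|^2$ and $\|\theta'\|^2\ge\pi^2\|\theta\|^2$. Here we used that the first positive root of $\tan\nu=\tanh\nu$ is $3.926\ldots$. The kernel of $\mathcal A$ is two dimensional, so the min-max principle gives $\omega^2>9.6$ for every mode.

If a mode had $b^2\le2.5$, the left side of the second equation of (14) would be at least

$$\Big(1-\frac{6.25}{9.6}\Big)\Big(1-\frac{2.5}{9.6}\Big)>\frac14=s^2.$$

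So every mode has $b>\sqrt{2.5}>\pi/2$. By Theorem 3, a mode hidden from the torque would then have both $b<3$ and $b>\pi$. Hence there is none.

For this beam the torque alone steers any state of the space (4) to any other, in any time $T>2$.

## IX. Conclusion

For a uniform hinged beam with inertial coupling, the two root actuators are not interchangeable. Except at isolated spans, the torque controls every oscillatory mode of bending and twisting. It does so on an ordinary Sobolev space and in any time longer than one round trip of a torsion wave. The bending actuator is then needed only for rigid flapping and for states whose bending is too rough to lie in $\mathcal X$. The bending moment by itself fails at a dense set of spans. We have not treated aerodynamic forces, nonuniform beams or state estimation.

## References

[1] A. J. Krener, Boundary Stabilization of a Bending and Twisting Wing by Linear Quadratic Gaussian Theory, arXiv:2509.00275, 2025.

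[2] A. J. Krener, Boundary Stabilization of a Bending and Twisting Beam by Linear Quadratic Regulation, Proc. American Control Conference, Denver, 2025.

[3] R. L. Bisplinghoff, H. Ashley and R. L. Halfman, *Aeroelasticity*, Dover, 1996.

[4] M. A. Shubov, Exact controllability of coupled Euler–Bernoulli and Timoshenko beam model, IMA J. Math. Control Inform., v. 23, 2006.

[5] H. Lhachemi, D. Saussié and G. Zhu, Boundary feedback stabilization of a flexible wing model under unsteady aerodynamic loads, Automatica, v. 97, 2018, arXiv:1703.10182.

[6] Y. Sakawa and Z. H. Luo, Modeling and control of coupled bending and torsional vibrations of flexible beams, IEEE Trans. Automat. Control, v. 34, 1989.

[7] F. Alabau-Boussouira, Insensitizing exact controls for the scalar wave equation and exact controllability of 2-coupled cascade systems of PDE's by a single control, arXiv:1401.7323.

[8] S. Avdonin and L. de Teresa, The Kalman condition for the boundary controllability of coupled 1-d wave equations, arXiv:1902.08682.

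[9] H. Lhachemi, C. Prieur and E. Trélat, Controllability of wave-heat and heat-wave cascades, arXiv:2601.18212, 2026.

[10] C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, SIAM J. Control Optim., v. 30, 1992.

[11] M. Duprez and G. Olive, Compact perturbations of controlled systems, Math. Control Relat. Fields, v. 8, 2018.

[12] L. Rosier, Exact boundary controllability for the Korteweg–de Vries equation on a bounded domain, ESAIM Control Optim. Calc. Var., v. 2, 1997.

[13] P. Grisvard, Caractérisation de quelques espaces d'interpolation, Arch. Rational Mech. Anal., v. 25, 1967.

[14] A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, Math. Z., v. 41, 1936.

[15] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[16] F. Flandoli, I. Lasiecka and R. Triggiani, Algebraic Riccati equations with non-smoothing observation arising in hyperbolic and Euler–Bernoulli boundary control problems, Ann. Mat. Pura Appl., v. 153, 1988.
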